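# A Nearly Sharp Lower Bound on the Length of Gaussian Series in Minimum-Preserving Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lau and Kwong smooth a cost function by the equation $u_t=\min\{0,\Delta u\}$, which preserves global minima. They avoid grids by storing the smoothed function as a series of isotropic Gaussians. We study how long this series must be. For every sufficiently large dimension $n$ and every $\varepsilon\le c/n$, we construct a cost function with at most $n+1$ terms and maximum modulus 1 whose smoothed functions, at all times $t\ge1$, need at least $(n\varepsilon)^{-n/25}$ terms for uniform accuracy $\varepsilon$. The centres, widths and coefficients of the approximation are unrestricted. We then consider cost functions whose terms have a common width and whose coefficients have absolute sum at most 1. For large $n$ and small $\varepsilon$, the logarithm of their worst-case length after smoothing is $\min\{n,\varepsilon^{-1/2}\}$, up to a factor polylogarithmic in $1/\varepsilon$. The upper bounds are existence results.

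**Key words:** curse of dimensionality, Gaussian series, global optimization, obstacle problem, smoothing method

## 1. Introduction

Smoothing methods simplify a cost function before local search is applied. The diffusion equation method [14] uses the heat equation for this purpose. A sum of $N$ Gaussians then remains a sum of $N$ Gaussians, but its global minimum may move. Lau and Kwong [12] prevent this movement by solving instead

$$u_t=\min\{0,\Delta u\},\qquad u(0,\cdot)=f. \tag{1}$$

The price is nonlinearity. Since grids are impractical in high dimension, they introduce the iteration

$$u_{k+1}=\min\{u_k,\mathcal T(\delta t)u_k\},\qquad u_0=f, \tag{2}$$

where $\mathcal T$ is the heat semigroup. They replace the minimum by a polynomial, so that each iterate is again a series of Gaussians, and they delete terms with small coefficients. In their planar experiments six terms grow into several hundred. They also report that, for a given number of terms, the cost of an iteration depends only weakly on the dimension. The scheme therefore depends on keeping the number of terms small.

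We show that in general no choice of polynomial, deletion rule or refitting procedure can do this. In high dimension, a series of $n+1$ terms can evolve into a function that needs exponentially many terms at accuracy $c/n$. We also find the worst-case length, up to logarithmic factors in the exponent, for series with a common width and absolute coefficient sum at most 1. Its logarithm grows essentially like $n$ until $n$ reaches $\varepsilon^{-1/2}$, and then essentially stops growing.

A note on [12] observed that (1) leaves certain cost functions unchanged [19]. The obstruction here is different, since it concerns the representation of functions that do evolve. For approximation by Gaussians with free centres and widths, Hangelbroek and Ron [9] give rates for smoothness classes in fixed dimension. Darrow [6] determines the sharp rate for piecewise analytic functions on an interval, where $O(\log^2(1/\varepsilon))$ terms suffice. Jalali, Nuzman and Saniee [11] prove an exponential lower bound for approximating a Gaussian by ridge functions, provided the coefficients are not exponentially large. Linear elliptic equations preserve suitable forms of low-rank structure [5], and low-rank formats are used for optimal stopping [1]. We know of no earlier lower bound on the Gaussian length of solutions of (1).

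Our lower bounds combine Caffarelli's nondegeneracy argument [4] with a spherical version of Sherstov's pattern matrix method [17]; see also Razborov [16]. The upper bounds use Maurey's sampling argument [15] and polynomials from quantum query algorithms [2, 3]. They also remove a few dominant directions, as in the work of Frieze and Kannan [8].

Section 2 relates (1) to optimal stopping. Section 3 states the main results and proves the lower bounds. Section 4 proves the upper bounds, and Section 5 concludes. Three technical proofs are deferred to Appendix A.

## 2. Heat Diffusion with Stopping

All initial functions below are smooth and bounded, with bounded derivatives. Let $W$ be Brownian motion in $\mathbb R^n$ with generator $\Delta$, started at 0, and put

$$u_f(t,z)=\inf_{\tau\le t}\mathbb E f(z+W_\tau), \tag{3}$$

where $\tau$ ranges over stopping times.

We use the standard theory of this problem [7, 10]. The function $u=u_f$ solves $\max\{u_t-\Delta u,\,u-f\}=0$ in the viscosity sense. It belongs to $W^{1,2}_{p,\mathrm{loc}}$ for every finite $p$, is smooth on $\{u<f\}$, and satisfies

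$$u_t-\Delta u=-\mathbf 1_{\{u=f\}}\Delta f\quad\text{almost everywhere}. \tag{4}$$

This function is the solution of (1). Indeed, it is nonincreasing in $t$, so it is a subsolution. It is a supersolution where $u<f$. If $u(t,z)=f(z)$, then $u(\cdot,z)$ is constant on $[0,t]$, so any test function touching from below has nonnegative time derivative. Uniqueness follows from [12, Proposition 3.3].

By (3), the map $f\mapsto u_f(t,\cdot)$ commutes with Euclidean motions and with multiplication by positive constants. It increases neither uniform distances nor Lipschitz constants. Moreover,

$$\Delta(f-u)\ge\Delta f\quad\text{on }\{u<f\}, \tag{5}$$

because $\Delta u=u_t\le0$ there. Dynamic programming and induction show that the iterates (2) satisfy

$$u_f(k\,\delta t,\cdot)\le u_k\le\min\{f,\mathcal T(k\,\delta t)f\}. \tag{6}$$

Formula (3) suggests the source of the difficulty. In high dimension the Brownian particle quickly leaves the region where $f$ is appreciable. For the examples below it essentially chooses between stopping at once, at cost $f(z)$, and escaping, at cost 0. The smoothed function therefore has a crease near $\{f=0\}$. We choose $f$ so that this crease is hard to resolve by sums of products.

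## 3. Theoretical Study

### 3.1. PROBLEM FORMULATION

A **Gaussian series** is a function

$$f(z)=\sum_{j=1}^Nc_j\exp(-a_j\|z-y_j\|^2),\qquad c_j\in\mathbb R,\quad a_j>0,\quad y_j\in\mathbb R^n.$$

Its **length** is $N$ and its **mass** is $\sum_j|c_j|$. For a function $v$, let $\ell_\varepsilon(v)$ be the least length of a Gaussian series within $\varepsilon$ of $v$ uniformly on $\mathbb R^n$. The mass of this approximation is not restricted.

Let $L^*(n,\varepsilon)$ be the supremum of $\ell_\varepsilon(u_f(t,\cdot))$ over all $t>0$ and all Gaussian series $f$ of mass at most 1. Let $L(n,\varepsilon)$ be the same supremum restricted to initial functions with every $a_j=1$. By rescaling $z$ and $t$, any other common width gives the same quantity.

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. We write $g(z)=e^{-\|z\|^2}$ and

$$\delta_H^3\psi(\theta)=\psi(\theta)-3\psi(\theta-H)+3\psi(\theta-2H)-\psi(\theta-3H).$$

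### 3.2. TWO APPROXIMATION LEMMAS

The first lemma is standard. The second turns a crease into a lower bound on rank. Both are proved in Appendix A.

**LEMMA 3.1 (Sampling).** *Let $v(z)=\int e^{-a\|z-y\|^2}d\mu(a,y)$, where $\mu$ is a signed measure of total variation at most $M$. For each $N$, there is a Gaussian series of length $N$ and mass at most $M$ within $CM\sqrt{n/N}$ of $v$. If $\mu$ is concentrated on $a=1$, the series can be chosen with every $a_j=1$ and with error at most $M/\sqrt N$.*

**LEMMA 3.2 (Rank).** *Let $d\ge6$ and $K\ge1$ be integers, and let $0<\varepsilon\le1$. Let $\phi:[-1,1]\to[-1,1]$ be continuous, and suppose that $\psi(\theta)=\phi(\frac12\sin\theta)$ has Lipschitz constant at most $\Lambda$. Assume that, for some $\theta$ and $H>0$,*

$$|\delta_H^3\psi(\theta)|\ge12\Lambda K^2H^3+64\varepsilon.$$

*If continuous functions $\alpha_i,\beta_i$ on $S^{d-1}$ satisfy $|\phi(x\cdot y)-\sum_{i=1}^N\alpha_i(x)\beta_i(y)|\le\varepsilon$ for all $x,y\in S^{d-1}$, then*

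$$N\ge\frac{\varepsilon^2}{16}\Big(1+\frac Kd\Big)^{(d-2)/2}.$$

### 3.3. MAIN RESULTS

**THEOREM 3.3 (Short initial functions).** *There are $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and $0<\varepsilon\le c/n$, there is a Gaussian series $f$ of length at most $n+1$, with every $a_j=1$ and $\|f\|_\infty=1$, such that*

$$\ell_\varepsilon(u_f(t,\cdot))\ge(n\varepsilon)^{-n/25}\qquad\text{for all }t\ge1.$$

*For the same $f$, the iterates (2) satisfy $\ell_{1/n}(u_k)\ge e^{cn}$ whenever $k\,\delta t\ge1$.*

The series in this theorem depends on $\varepsilon$ and has mass $O(n/\varepsilon)$. The next theorem normalizes the mass.

**THEOREM 3.4 (Worst-case length).** *There are $n_0$ and $\varepsilon_0>0$ such that, for $n\ge n_0$, $0<\varepsilon\le\varepsilon_0$ and $m=\min\{n,\varepsilon^{-1/2}\}$,*

$$c\,m\log\Big(2+\frac1{n^2\varepsilon}\Big)\le\log L(n,\varepsilon)\le m\log^C\frac1\varepsilon.$$

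*Moreover, $L(n,\varepsilon)\le L^*(n,\varepsilon)\le C(n/\varepsilon)^n$.*

In particular, when $\varepsilon\le n^{-3}$, both $\log L$ and $\log L^*$ have the exact order $n\log(1/\varepsilon)$.

### 3.4. THE EXAMPLE

Let $d$ exceed a sufficiently large absolute constant, and let $n\ge2d$. Write $z=(p,q)\in\mathbb R^d\times\mathbb R^{n-d}$, $A=\|p\|^2$ and $B=\|q\|^2$. For $0\le\gamma\le1/d$, define

$$f_\gamma(z)=(a(A)-1)e^{-A-B},\qquad a(A)=\frac{e^{\gamma A}-1}{\gamma},$$

with $a(A)=A$ when $\gamma=0$. Then $|f_\gamma|\le1$ and $\|\nabla f_\gamma\|\le C$. The sign of $f_\gamma$ changes at a value $A=A_0\in[1-1/d,1]$.

Fix $t\ge1$, and write $f=f_\gamma$ and $u=u_f(t,\cdot)$. By symmetry, $u$ depends only on $(A,B)$.

For $\rho>0$, consider the **slice** consisting of the points

$$z=\sqrt{\rho/2}\,(x+y,\ x-y,\ 0),\qquad x,y\in S^{d-1}.$$

On it, $A=\rho(1+x\cdot y)$ and $B=\rho(1-x\cdot y)$. Since $\|z\|$ is constant on the slice, every Gaussian restricts to a product $\alpha(x)\beta(y)$. Lemma 3.2 therefore applies to Gaussian series.

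**LEMMA 3.5.** *If $u\le v\le\min\{f,\mathcal T(t)f\}$, then $|v-\min\{f,0\}|\le C/d$ wherever $A,B\le3$.*

*Proof.* Since $f\le Ce^{-\|z\|^2/2}$, we have $\mathcal T(t)f\le C(1+2t)^{-n/2}\le C3^{-d}$. This gives the upper estimate.

For the lower estimate, note that $G(A,B)=\max\{0,-f\}$ is nonincreasing in both variables and has Lipschitz constant at most $C$. Brownian motion in $\mathbb R^r$, $r\ge3$, started at squared radius $A$, reaches squared radius $sA$ with probability $s^{(r-2)/2}$ for $0<s<1$. Its smallest squared radius thus has mean $A-2A/r$. Apply this to both components of $z+W$. For every stopping time $\tau\le t$, we obtain

$$\mathbb Ef(z+W_\tau)\ge-G(A,B)-C(A+B)/d.\qquad\square$$

To treat errors much smaller than $1/d$, we need a slice on which the crease can be seen at a prescribed small scale. Use the coordinates

$$A=\rho(1+\tfrac12\sin\theta),\qquad B=\rho(1-\tfrac12\sin\theta).$$

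**PROPOSITION 3.6 (Crease).** *Suppose that $n\le2d+1$. For every $0<H\le1/d$, there are $\rho_1\in[0.99,1.01]$ and $\theta_1$ such that $\psi(\theta)=u(\rho_1,\theta)$ satisfies $|\delta_H^3\psi(\theta_1)|\ge cdH^2$.*

*Proof.* Let

$$\Omega=\{|\rho-1|\le\tfrac1{100},\ |\theta|\le\tfrac12\},\qquad\Omega'=\{|\rho-1|\le\tfrac1{200},\ |\theta|\le\tfrac25\}.$$

On functions of $(A,B)$, the Laplacian is

$$\Delta=4A\partial_A^2+4B\partial_B^2+2d\,\partial_A+2(n-d)\partial_B.$$

On $\Omega$ we have $A<1.3$, and hence

$$\Delta f=2d\,e^{-A-B}(3-2A)+O(1)\ge cd.$$

Put $w=f-u\ge0$. We first show that, if $X\in\Omega'$, $w(X)>0$ and $0<h\le1/200$, then

$$\max_{\|Y-X\|\le h}w(Y)\ge\frac{cdh^2}{1+dh}, \tag{7}$$

where distances are taken in the $(\rho,\theta)$-plane.

The function $Q(Y)=\|Y-X\|^2$, regarded as a function of $z$, satisfies $|\Delta Q|\le C(1+dh)$ where $Q\le h^2$. By (5), for a suitable $c$ the function $w-cdQ/(1+dh)$ is subharmonic on the bounded open set $\{w>0,\ Q<h^2\}\subset\mathbb R^n$. It is positive at $X$ and nonpositive where $w=0$. Its maximum is therefore attained where $Q=h^2$, which proves (7).

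Let $Z$ be the closure of $\{X\in\Omega':w(X)>0\}$. By continuity, (7) holds throughout $Z$.

If $X\in\Omega'$ has $\theta\le-1/10$, then $f<0$ on the disc of radius $1/200$ about $X$. Lemma 3.5 gives $w\le C/d$ on that disc, so (7) excludes $X$ from $Z$ when $d$ is large. On the other hand, $f(1,1/10)\ge c$, so the same lemma gives $(1,1/10)\in Z$.

Choose $X_0=(\rho_0,\theta_0)\in Z$ minimizing

$$\Phi(\rho,\theta)=\theta+100|\rho-1|.$$

The preceding observations imply $|\theta_0|\le1/10$ and $|\rho_0-1|\le1/500$. Apply (7) at $X_0$ with $h=H/102$. It gives a point $(\rho_1,\theta_1)$ with

$$w(\rho_1,\theta_1)\ge cdH^2,\qquad\Phi(\rho_1,\theta_1)\le\Phi(X_0)+101h.$$

The points $(\rho_1,\theta_1-iH)$, $i=1,2,3$, lie in $\Omega'$ and have $\Phi<\Phi(X_0)$. Hence $w$ vanishes at all three. The third difference of $w$ is thus at least $cdH^2$, whereas that of $f$ is $O(H^3)$. $\square$

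**PROPOSITION 3.7 (Length).**

1. *Every $v$ as in Lemma 3.5 satisfies $\ell_{1/d}(v)\ge e^{cd}$.*
2. *If $n\le2d+1$ and $0<\varepsilon\le c/d$, then $\ell_\varepsilon(u)\ge(d\varepsilon)^{-d/10}$.*

*Proof.* For the first assertion, take $\rho=1$ and let $\phi(x\cdot y)$ be the restriction of $\min\{f,0\}$ to the slice. A series within $1/d$ of $v$ is within $\eta=C/d$ of this kernel.

Let $\theta_*$ satisfy $1+\frac12\sin\theta_*=A_0$ and $|\theta_*|\le C/d$. For small $H$, the function $\psi$ of Lemma 3.2 vanishes at $\theta_*$, $\theta_*+H$ and $\theta_*+2H$, while $\psi(\theta_*-H)\le-cH$. Its third difference therefore has modulus at least $cH$. Lemma 3.2 applies with error $\eta$, with $H=C\eta$ and with $K=\lfloor c/H\rfloor$. Since $K\ge cd$, the length is at least $cd^{-2}(1+c)^{(d-2)/2}$, which exceeds $e^{cd}$ for a smaller $c$.

For the second assertion, use the slice in Proposition 3.6. Its function $\psi$ has Lipschitz constant at most $C$. Choose

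$$H=C\sqrt{\varepsilon/d},\qquad K=\lfloor c\sqrt{d/H}\rfloor.$$

If $d\varepsilon$ is sufficiently small, then $H\le1/d$ and the hypothesis of Lemma 3.2 holds. Also,

$$1+K/d\ge c(d\varepsilon)^{-1/4}\ge(d\varepsilon)^{-2/9}.$$

For large $d$, it follows that

$$\ell_\varepsilon(u)\ge\frac{(d\varepsilon)^2}{16d^2}(d\varepsilon)^{-(d-2)/9}\ge(d\varepsilon)^{-d/10}.\qquad\square$$

*Proof of Theorem 3.3.* Let $d=\lfloor n/2\rfloor$ and

$$f(z)=g(z)\Big(\sum_{i=1}^d\frac{\cosh(2\eta p_i)-1}{2\eta^2}-1\Big).$$

This is a combination of the $2d+1$ Gaussians centred at $0$ and $\pm\eta e_i$. Taylor's formula gives $\|f-f_0\|_\infty\le C\eta^2$, so we may take $\eta^2=c\varepsilon$ and obtain $\|f-f_0\|_\infty\le\varepsilon$. We have $-1\le f\le1/e+\varepsilon$ and $f(0)=-1$. By Proposition 3.7,

$$\ell_\varepsilon(u_f(t,\cdot))\ge\ell_{2\varepsilon}(u_{f_0}(t,\cdot))\ge(2d\varepsilon)^{-d/10}\ge(n\varepsilon)^{-n/25}.$$

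The iteration (2) does not increase uniform distances, and $1/n+\varepsilon\le1/d$. The last assertion therefore follows from (6) and Proposition 3.7(1). $\square$

*Proof of the lower bound in Theorem 3.4.* Let $\Xi\in\mathbb R^d$ have density proportional to $e^{-(d-1)\|\xi\|^2}$. Gaussian integration gives

$$f_{1/d}(z)=d(1-1/d)^{-d/2}\,\mathbb E\,g(z-(\Xi,0))-(d+1)g(z).$$

This mixture has total variation at most $4d$. By Lemma 3.1, some series of mass at most 1, with every $a_j=1$, lies within $\varepsilon$ of $f_{1/d}/(4d)$. Consequently,

$$L(n,\varepsilon)\ge\ell_{8d\varepsilon}\big(u_{f_{1/d}}(1,\cdot)\big).$$

If $n^2\varepsilon$ is below a sufficiently small constant, take $d=\lfloor n/2\rfloor$. Proposition 3.7(2) gives $L\ge(2n^2\varepsilon)^{-n/25}$. Otherwise, take $d=\min\{\lfloor n/2\rfloor,\lfloor(8\varepsilon)^{-1/2}\rfloor\}$. Then $8d\varepsilon\le1/d$, and Proposition 3.7(1) gives $\log L\ge cm$. These two estimates prove the bound. $\square$

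*Remark 3.1.* The proofs use only the factorization of each term on a slice. Write $q=(q',q'')$ with $q'\in\mathbb R^d$. The same lower bounds hold for sums of products $\alpha(p+q')\beta(p-q',q'')$ of arbitrary continuous functions. In these coordinates, low-rank tensor formats face the same obstruction.

## 4. Short Series for Smoothed Functions

### 4.1. ARBITRARY WIDTHS

**PROPOSITION 4.1.** *For $n\ge3$ and $0<\varepsilon<1$, we have $L^*(n,\varepsilon)\le C(n/\varepsilon)^n$.*

*Proof.* Write $f=\sum c_jG_j$, where $G_j$ has exponent $a_j$. By (4) and Duhamel's formula,

$$u(t,\cdot)=\mathcal T(t)f-\sum_jc_j\int_0^t\mathcal T(s)\big[\mathbf 1_{\{u(t-s,\cdot)=f\}}\Delta G_j\big]\,ds.$$

Direct calculation gives $\|\Delta G_j\|_\infty\le2na_j$ and $\|\Delta G_j\|_1\le4na_j(\pi/a_j)^{n/2}$. Delete the range $s<s_j:=\varepsilon/(4na_j)$ from the $j$th integral. The total error is at most $\varepsilon/2$.

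What remains of that integral is a mixture of Gaussians with total variation at most

$$4na_j(\pi/a_j)^{n/2}\int_{s_j}^\infty(4\pi s)^{-n/2}ds=\frac{2n}{n-2}\Big(\frac n\varepsilon\Big)^{n/2-1}.$$

The series $\mathcal T(t)f$ has mass at most 1. Apply Lemma 3.1 with $M=7(n/\varepsilon)^{n/2-1}$ and error $\varepsilon/2$. $\square$

### 4.2. A BOUND INDEPENDENT OF THE DIMENSION

Throughout this subsection $\varepsilon$ is small, and

$$k=\lceil\varepsilon^{-1/2}\rceil,\qquad R=\sqrt{3\log(1/\varepsilon)},\qquad n\ge k.$$

We write $X\lesssim Y$ for $X\le C\log^C(1/\varepsilon)\,Y$.

**PROPOSITION 4.2.** *There is $\varepsilon'\lesssim\varepsilon$ such that $\log L(n,\varepsilon')\lesssim k$.*

This completes the proof of Theorem 3.4. Given the required accuracy, apply Proposition 4.2 with an accuracy smaller by a suitable polylogarithmic factor. If $n$ is below the resulting value of $k$, use Proposition 4.1 instead.

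To prove Proposition 4.2, we construct a partition of unity by short series that determines $u(t,z)$ approximately.

#### 4.2.1. *Tests*

For a bounded function $v$, let $\lambda(v)$ be the least $N$ such that $v$ is a uniform limit of sums of $N$ terms, each a constant or a multiple of a Gaussian. This quantity is subadditive and submultiplicative.

A **test** is a finite family of nonnegative functions $\chi_i$ on $\mathbb R^n$ with sum 1. At a point $z$, it returns outcome $i$ with probability $\chi_i(z)$. Its **cost** is $\log\sum_i\lambda(\chi_i)$.

We may run tests in succession, choosing each according to the earlier outcomes. The probability of a complete **record** of outcomes is the product of the corresponding functions. The records thus form a test whose cost is at most the sum of the maximum costs of the stages.

**LEMMA 4.3 (Measurement).** *Let $|s|\le1$ on $\mathbb R^n$ and $0<\delta<1$. There is a test that estimates $s(z)$ within $\delta$, with probability at least $1-\varepsilon^2$, at cost $\lesssim\delta^{-1}\log(\lambda(s)+2)$. If $s$ is a single Gaussian, the cost is $\lesssim\log(2/\delta)$.*

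*Proof.* We use the distribution of amplitude estimation [3]. Put $s=\cos\vartheta$, $M=\lceil2\pi/\delta\rceil$ and $\vartheta_i=2\pi i/M$ for $0\le i<M$. Define

$$\chi_i=\tfrac12\big[F(\vartheta-\vartheta_i)+F(\vartheta+\vartheta_i)\big],\qquad F(x)=\frac{\sin^2(Mx/2)}{M^2\sin^2(x/2)}.$$

These are polynomials in $s$ of degree less than $M$. They are nonnegative and have sum 1. The two nodes nearest to $x$ carry total weight at least $8/\pi^2$ in $\sum_iF(x-\vartheta_i)$ [3]. Hence $\cos\vartheta_i$ estimates $s$ within $\delta$ with probability at least $8/\pi^2>1/2$. Take the median of $O(\log(1/\varepsilon))$ repetitions. Finally, $\lambda(\chi_i)\le M(\lambda(s)+1)^M$, and $\lambda(\chi_i)\le M$ if $s$ is a single Gaussian. $\square$

For $\|z\|\le R$ and a unit vector $e$, both $g(z)$ and $g(z-e)$ exceed $\varepsilon^C$. Measuring them therefore determines $\|z\|^2$ and $e\cdot z$ within any fixed power of $\varepsilon$, at cost $\lesssim1$. We call such measurements **precise**. The power is chosen large enough to absorb the square roots, and the Lipschitz constants of size $\varepsilon^{-C}$, that occur below.

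#### 4.2.2. *A Subspace of Dominant Directions*

Suppose that $f=\sum c_jg_j$ has mass at most 1, where $g_j=g(\cdot-y_j)$ and $\|y_j\|\le2R$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $g(x-y)$. Each $g_j$ has norm 1, and $\|v\|_\infty\le\|v\|_{\mathcal H}$. Define maps from $\mathbb R^n$ to $\mathcal H$ by

$$Me=\sum_jc_j(e\cdot y_j)g_j,\qquad\widetilde Me=\sum_jc_j\|y_j\|^2(e\cdot y_j)g_j.$$

Their nuclear norms are at most $2R$ and $8R^3$. The matrix $\sum|c_j|y_jy_j^{\mathsf T}$ has trace at most $4R^2$.

Let $E$ be spanned by the first $k$ right singular vectors of each of these three operators. Then $\dim E\le3k$, and every unit vector $e\perp E$ satisfies

$$\|Me\|_{\mathcal H}\le\frac{2R}k,\qquad\|\widetilde Me\|_{\mathcal H}\le\frac{8R^3}k,\qquad\sum_j|c_j|(e\cdot y_j)^2\le\frac{4R^2}k. \tag{8}$$

The following lemma is proved in Appendix A.

**LEMMA 4.4 (Stability).** *Let $O$ be a product of at most two reflections whose normals are orthogonal to $E$. For $\|z\|\le R$ and every $t>0$,*

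$$|u_f(t,Oz)-u_f(t,z)|\lesssim|f(Oz)-f(z)|+n^{-1/2}\|\nabla f(Oz)-O\nabla f(z)\|+\varepsilon.$$

#### 4.2.3. *Proof of Proposition 4.2*

By Lemma 3.1, we may assume that $f=\sum c_jg_j$ has length $N\le\lceil\varepsilon^{-2}\rceil$. At this point its centres are arbitrary.

*Step 1. Localization.* Put $r_0^2=(n-2)/2$. Consider the radial function that equals $g$ for $r\le r_0$ and $e^{-r_0^2}(r_0/r)^{n-2}$ for $r\ge r_0$. It is $C^1$ and superharmonic, and it lies between $g$ and $g+e^{-r_0^2}$. Hence, for every bounded stopping time,

$$\mathbb Eg_j(z+W_\tau)\le g_j(z)+e^{-(n-2)/2}\le g_j(z)+\varepsilon. \tag{9}$$

Let $S=\sum|c_j|g_j\in[0,1]$. Let $T_D$ be the Chebyshev polynomial of degree $D=\lceil k\log(1/\varepsilon)\rceil$, and set

$$p(s)=\frac{T_D(1+2\varepsilon-2s)}{T_D(1+2\varepsilon)},\qquad q(s)=\frac{1-p(s)^2}s.$$

We have $p(0)=1$, $|p|\le1$ on $[0,1]$, and $|p|\le2\varepsilon$ on $[\varepsilon,1]$. Thus $q$ is a polynomial, and Markov's inequality gives $0\le q\le8D^2$ on $[0,1]$.

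The functions $\chi_\varnothing=p(S)^2$ and $\chi_j=|c_j|g_jq(S)$ form a test of cost $\lesssim k$. Outside an event of probability $\lesssim\varepsilon^2$, either the outcome is $\varnothing$ and $S(z)<\varepsilon$, or the outcome is an index $j$ with $\|z-y_j\|\le R$.

In the first case, (9) gives $|u_f(t,z)|\le2\varepsilon$, and we stop. In the second, translate the selected centre to 0 and delete all terms whose centres have norm greater than $2R$. By (9), this changes $u_f$ by at most $2\varepsilon$ on $\|z\|\le R$. In Steps 2–4, $f$ denotes the remaining series and $E$ its subspace from Section 4.2.2.

*Step 2. The value and the transverse gradient.* Let $P$ be the orthogonal projection onto $E$. Write $h=z-Pz$ and $y_j^\perp=y_j-Py_j$, and define

$$\beta(z)=\sum_jc_jg_j(z)Py_j,\qquad b(z)=\sum_jc_jg_j(z)y_j^\perp.$$

Then

$$\nabla f(z)=2\big(\beta(z)+b(z)-zf(z)\big). \tag{10}$$

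By (8), $\|b\|\le2R/k$ on all of $\mathbb R^n$.

Measure $Pz$ and $\|h\|$ precisely, obtaining $z_0\in E$ and $\rho\ge0$. If $\rho\le\varepsilon$, then $z$ is known within $C\varepsilon$, and we stop. Otherwise, consider the functions

$$s_1(z)=f(z)-e^{-\|h\|^2}f(Pz),\qquad s_2(z)=\|b(z)\|^2,$$

$$s_3(z)=\rho^{-1}(z-z_0)\cdot b(z)\,e^{-\|z-z_0\|^2/\rho^2}.$$

Since $e^{-\|h\|^2}f(Pz)=\sum c_je^{-\|y_j^\perp\|^2}g(z-Py_j)$, we have $\lambda(s_1)\le2N$. Also $\lambda(s_2)\le N^2$. A linear function times a Gaussian is a uniform limit of two-term series, so $\lambda(s_3)\le2N$.

Differentiation along the segment from $Pz$ to $z$ gives

$$s_1(z)=2\int_0^1e^{-(1-\sigma^2)\|h\|^2}\,h\cdot b(Pz+\sigma h)\,d\sigma.$$

Consequently, on all of $\mathbb R^n$,

$$|s_1|\le4R/k,\qquad|s_2|\le4R^2/k^2,\qquad|s_3|\le2R/k.$$

Divide each function by its bound and apply Lemma 4.3 with $\delta=1/k$. At total cost $\lesssim k$, this determines

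$$f(z),\qquad\|b(z)\|^2,\qquad\alpha(z):=b(z)\cdot h/\|h\| \tag{11}$$

with errors $\lesssim k^{-2}$, $k^{-3}$ and $k^{-2}$, respectively. Here we have used that $s_3(z)$ equals $\alpha(z)/e$, up to the errors of the precise measurements.

*Step 3. The remaining gradient.* Put $\xi_j=z\cdot y_j^\perp$ and

$$\kappa_j=g_j(z)e^{-2\xi_j}=\exp\big(-\|Pz-Py_j\|^2-\|h\|^2-\|y_j^\perp\|^2\big).$$

The numbers $\kappa_j\le1$ are already known precisely. With $\zeta(x)=(e^{2x}-1-2x)/x^2$, we have

$$\beta(z)=\sum_jc_j\kappa_jPy_j+2\sum_jc_j\kappa_j\xi_jPy_j+\sum_jc_j\kappa_j\xi_j^2\zeta(\xi_j)Py_j.$$

The first sum is known. Once the estimates of $\kappa_j$ are inserted, the second consists of at most $3k$ linear functions of $z$, which we measure precisely.

For the third sum, use the test

$$\pi_j(z)=\frac{k}{4R^4}|c_j|\xi_j^2e^{-\|z\|^2/R^2},\qquad\pi_0=1-\sum_{j\ge1}\pi_j.$$

By (8), $\pi_0\ge0$ everywhere. Second differences give $\lambda(\pi_j)\le3$ for $j\ge1$, so the cost is $\lesssim1$. Run this test $k$ times, and measure $\xi_J$ precisely for each nonzero outcome $J$. Put $X_0=0$ and

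$$X_j=\frac{4R^4}k\operatorname{sign}(c_j)\,e^{\|z\|^2/R^2}\kappa_j\zeta(\xi_j)Py_j.$$

The mean of $X_J$ is the third sum. Taylor's formula gives $0\le\kappa_j\zeta(\xi_j)\le2\max\{\kappa_j,g_j(z)\}\le2$. Thus $\|X_j\|\lesssim1/k$ for $\|z\|\le R$.

By the variance bound and the bounded differences inequality, the sample mean has error $\lesssim k^{-3/2}$ with probability at least $1-\varepsilon$. We have therefore determined $\beta(z)$ with error $\lesssim k^{-3/2}$, at cost $\lesssim k$.

*Step 4. Comparison.* Call a record **good for $z$** if localization succeeds and all the estimates above meet their stated tolerances. At every $z$, the probability of a bad record is $\lesssim\varepsilon$.

Suppose that one record is good for both $z$ and $z'$. We claim that

$$|u_f(t,z)-u_f(t,z')|\lesssim\varepsilon. \tag{12}$$

This is immediate if the procedure stopped early. Otherwise, use primes for quantities evaluated at $z'$.

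One reflection in $E^\perp$ takes $h/\|h\|$ to $h'/\|h'\|$. A second fixes this direction and aligns the remaining component of the reflected $b$ with that of $b'$. Call their product $O$. By (11),

$$\|Ob-b'\|^2=(\alpha-\alpha')^2+\Big(\sqrt{\|b\|^2-\alpha^2}-\sqrt{\|b'\|^2-\alpha'^2}\Big)^2\lesssim k^{-3}.$$

The precise measurements give $\|Oz-z'\|\le\varepsilon$. Since $O$ fixes $E$, Step 3 and (10) give $\|O\nabla f(z)-\nabla f(z')\|\lesssim k^{-3/2}$.

The functions $f$, $\nabla f$ and $u_f(t,\cdot)$ have Lipschitz constants at most $C$, so we may replace $z'$ by $Oz$. Lemma 4.4 now proves (12), because $n^{-1/2}k^{-3/2}\le k^{-2}\le\varepsilon$.

*Step 5. Assembly.* Return to the series $f$ before localization. Estimate (12) remains valid by Step 1. For each record $\omega\ne\varnothing$ that is good for some point, choose such a point $z_\omega$ and put $U_\omega=u_f(t,z_\omega)$. For all other records put $U_\omega=0$. Since $|u_f|\le1$,

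$$\Big\|u_f(t,\cdot)-\sum_\omega U_\omega\chi_\omega\Big\|_\infty\lesssim\varepsilon.$$

The total cost of the tests is $\lesssim k$. Every nonzero summand contains a Gaussian factor from Step 1, so no constant terms remain. The sum is therefore a uniform limit of Gaussian series whose length has logarithm $\lesssim k$. $\square$

## 5. Conclusion

The grid-free representation of Lau and Kwong cannot remain both short and accurate for all Gaussian cost functions. Exponential length is already necessary for $n+1$ initial terms, at error of order $1/n$ relative to the size of the cost function. For a common width and mass at most 1, the worst-case logarithmic length is $\min\{n,\varepsilon^{-1/2}\}$, up to polylogarithmic factors.

These results concern uniform approximation of the smoothed function. They do not assert that the examples are hard to minimize, and the upper bounds do not provide an algorithm for finding the coefficients. We have not determined the logarithmic factors, or whether the dimension-free bound extends to initial functions with arbitrary widths.

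## Appendix A. Auxiliary Proofs

### A.1. PROOF OF LEMMA 3.1

Draw $N$ independent terms from $|\mu|/\|\mu\|$, retaining their signs and giving each weight $\|\mu\|/N$. If $a=1$, the expected squared error in $\mathcal H$ is at most $M^2/N$. This proves the second assertion.

In general, the inequality $e^{-a\|z-y\|^2}>r>0$ is equivalent to

$$\|z\|^2a-2z\cdot(ay)+(a\|y\|^2+\log r)<0.$$

As $z$ varies, the left side stays in an $(n+2)$-dimensional space of functions of $(a,y,r)$. The Gaussians therefore form a VC-subgraph class of dimension $O(n)$, bounded by 1. For such a class, symmetrization and the entropy integral bound the expected uniform sampling error by $C\sqrt{n/N}$ [18, Sections 2.6 and 2.14]. The signs are absorbed in the symmetrization. Multiplying by $M$ proves the first assertion. $\square$

### A.2. PROOF OF LEMMA 3.2

Let $e_K$ be the distance in $C[-\frac12,\frac12]$ from $\phi$ to the polynomials of degree at most $K$. The de la Vallée Poussin operator $V_K$ has norm at most 3, reproduces trigonometric polynomials of degree at most $K$, and has range of degree less than $2K$. Hence $\|\psi-V_K\psi\|_\infty\le4e_K$. Bernstein's inequality gives $\|(V_K\psi)'''\|_\infty\le12\Lambda K^2$. Thus

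$$|\delta_H^3\psi|\le32e_K+12\Lambda K^2H^3,$$

and the hypothesis implies $e_K\ge2\varepsilon$. By duality, there is a signed measure $\nu$ on $[-\frac12,\frac12]$ of total variation 1 that annihilates these polynomials and satisfies $\int\phi\,d\nu\ge2\varepsilon$.

Let $\mathcal A_s\beta(x)$ be the average of $\beta(y)$ over $\{y\in S^{d-1}:x\cdot y=s\}$. On spherical harmonics of degree $j$, this operator is multiplication by the polynomial

$$P_j(s)=\mathbb E\big(s+i\sqrt{1-s^2}\,\xi\big)^j,$$

where $\xi$ is one coordinate of a uniform point of $S^{d-2}$ [13].

Put $r=(d-2)/4$. The variable $Y=1-\xi^2$ has distribution $\operatorname{Beta}(2r,\frac12)$. For $j>K$ and $|s|\le\frac12$,

$$|P_j(s)|\le\mathbb Ee^{-3KY/8}\le\Big(1+\frac{3K}{8r}\Big)^{-r}\mathbb EY^{-r}\le2\Big(1+\frac Kd\Big)^{-r}.$$

The middle step uses $e^{-xY}\le(1+xY/r)^{-r}\le Y^{-r}(1+x/r)^{-r}$. The last uses

$$\mathbb EY^{-r}=\frac{\Gamma(r)\Gamma(2r+\frac12)}{\Gamma(r+\frac12)\Gamma(2r)}\le\sqrt{\frac{2r}{r-\frac12}}\le2.$$

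Therefore $\mathcal A=\int\mathcal A_s\,d\nu(s)$ has norm at most $2(1+K/d)^{-r}$ on $L^2$ of the uniform probability measure.

After a change of basis, we may assume that the $\beta_i$ are orthonormal. The approximating kernel is bounded by 2, so $\sum\|\alpha_i\|_2^2\le4$. Average this kernel over $x\cdot y=s$ and integrate against $\nu$. This gives

$$\varepsilon\le\sum_i\langle\alpha_i,\mathcal A\beta_i\rangle\le2\sqrt N\,\|\mathcal A\|,$$

which is the required bound. $\square$

### A.3. PROOF OF LEMMA 4.4

The norm of $\mathcal H$ is invariant under Euclidean motions. In multi-index notation,

$$v(x)=g(x)\sum_IF_Ix^I\quad\Longrightarrow\quad\|v\|_{\mathcal H}^2=\sum_I2^{-|I|}I!\,F_I^2. \tag{13}$$

Choose coordinates in which a given unit normal $e\perp E$ is the first axis, and expand $f$ as in (13). Since $g\,\partial_1(f/g)=2Me$,

$$\sum_II_12^{-|I|}I!\,F_I^2=2\|Me\|_{\mathcal H}^2.$$

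Reflection changes only the signs of the terms with odd $I_1$. It therefore changes $f$ by at most $\sqrt8\,\|Me\|_{\mathcal H}$ in norm. The same argument applies to $\tilde f=\sum c_j\|y_j\|^2g_j$, with $\widetilde M$ in place of $M$. By (8) and the triangle inequality, the functions $v=f\circ O-f$ and $\tilde v=\tilde f\circ O-\tilde f$ satisfy

$$\|v\|_{\mathcal H}+\|\tilde v\|_{\mathcal H}\lesssim1/k.$$

Direct differentiation gives

$$v^\sharp(x):=\Delta v(x)+2nv(x)=4\big(\tilde v(x)-x\cdot\nabla v(x)-\|x\|^2v(x)\big).$$

Since $\|\nabla v\|_\infty\le\sqrt2\,\|v\|_{\mathcal H}$, it follows that

$$|v^\sharp(x)|\lesssim1/k\qquad\text{for }\|x\|\le5R. \tag{14}$$

We have $u_f(t,Oz)=u_{f\circ O}(t,z)$. By (3), it suffices to bound $|\mathbb Ev(z+W_\tau)|$ uniformly in $\tau$. Dynkin's formula and the Green function of $\Delta$ give

$$|\mathbb Ev(z+W_\tau)|\le|v(z)|+\frac1{n-2}\int_0^\infty r\,\mathbb E_\theta\big(2n|v|+|v^\sharp|\big)(z+r\theta)\,dr, \tag{15}$$

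where $\theta$ is uniform on $S^{n-1}$.

The series $v$ has mass at most 2, and all its centres are within $3R$ of $z$. For $r>4R$, both $|v|$ and $|v^\sharp|$ at $z+r\theta$ are therefore at most $Ce^{-r^2/32}$. This range contributes $O(\varepsilon)$ to (15). For $r\le4R$, estimate (14) shows that $v^\sharp$ contributes $\lesssim1/(kn)\le\varepsilon$.

It remains to estimate the spherical mean of $|v|$ for $r\le4R$. Expand

$$v(z+w)=g(w)\big(v(z)+\nabla v(z)\cdot w+\Phi_2[w,w]+\Phi_3[w,w,w]\big)+\mathcal R(w),$$

with symmetric tensors $\Phi_2$ and $\Phi_3$. By (13) and translation invariance, their Frobenius norms are $\lesssim1/k$. Also $\operatorname{tr}\Phi_2=v^\sharp(z)/2$, which has modulus $\lesssim1/k$ by (14).

The spherical moment formulas give $\mathbb E_\theta(\nabla v(z)\cdot\theta)^2=\|\nabla v(z)\|^2/n$ and

$$\mathbb E_\theta\Phi_2[\theta,\theta]^2=\frac{(\operatorname{tr}\Phi_2)^2+2\|\Phi_2\|^2}{n(n+2)},\qquad\mathbb E_\theta\Phi_3[\theta,\theta,\theta]^2=\frac{9\|\operatorname{tr}\Phi_3\|^2+6\|\Phi_3\|^2}{n(n+2)(n+4)}.$$

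Since $\|\operatorname{tr}\Phi_3\|^2\le n\|\Phi_3\|^2$, both of these moments are $\lesssim(kn)^{-2}$.

Finally, consider a Gaussian in $v$ with centre $y$. It satisfies

$$g(z+w-y)=g(w)\,g(z-y)\,e^{2(y-z)\cdot w}.$$

Both $g(w)g(z-y)$ and $g(z+w-y)$ are at most 1. Its Taylor remainder is therefore at most $(2(y-z)\cdot w)^4/24$. Hence $\mathbb E_\theta|\mathcal R(r\theta)|\lesssim n^{-2}\le\varepsilon$.

We conclude that, for $r\le4R$,

$$\mathbb E_\theta|v(z+r\theta)|\lesssim|v(z)|+n^{-1/2}\|\nabla v(z)\|+\varepsilon.$$

Substitution into (15) proves the lemma. $\square$
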